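# Stimulus Sampling and the Unique Factorization of Ergodic Processes into Virtual Primes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subject who samples one stimulus on each trial, independently and with fixed probabilities, produces a random interleaving of processes. We prove that every stationary ergodic process on a standard Borel space factors uniquely under such interleaving, up to an i.i.d. component, into at most countably many stationary ergodic primes. No Markov, finite-state or mixing-rate assumption is made. The primes are virtual: their "probabilities" may be negative or complex. An example shows that this cannot be avoided.

Many actual processes are nevertheless prime. In particular, consider Suppes's theory for a continuum of responses, under a simple contingent schedule whose density is bounded below. The asymptotic law of responses and reinforcements determines the number of stimuli whose conditioning affects the response. It also determines the sampling probability, conditioning probability and smearing distribution of each.

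## 1. Introduction.

Our purpose is to decide how far the stimuli of stimulus sampling theory are determined by the behavior they are meant to explain. The theory originates with Estes [3], and we start from the version given by Suppes [13] for a continuum of responses. Suppes states his axioms for any finite number of stimuli. He then restricts most of the analysis to one, remarking that experiments could not yet tell different numbers apart. Behind this practical difficulty lies a question of principle: can two different sets of stimuli produce exactly the same behavior?

On each trial of the experiment one stimulus is sampled, a response is made, and a reinforcement is given. Only the sampled stimulus can change its state. If the reinforcement depends at most on the current response, each stimulus therefore runs through a private sequence of events, independently of the others. The experimenter sees these sequences interleaved, without labels, on one common continuum.

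We study this situation without assuming anything about how a single stimulus learns. There are three main results.

(i) Up to an i.i.d. component, every stationary ergodic process has exactly one factorization into stationary ergodic *virtual* primes. Every decomposition into independent interleaved processes is a grouping of these primes (Theorem 2).

(ii) Ergodicity yields a first-order test for primality (Theorem 3). It identifies Suppes's stimuli under the conditions given in the abstract (Theorem 4). It also identifies interleaved stationary ergodic Markov chains on any common standard Borel space, except that i.i.d. chains are pooled (Theorem 6). A related argument shows that stationary finitely dependent processes are prime or i.i.d. (Theorem 7).

(iii) The word "virtual" cannot be removed from (i). There is an ergodic process with two decompositions that have no common refinement, however much i.i.d. noise is added (Theorem 8).

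These results concern laws. We make no claim about the number of trials an experiment would need.

The closest earlier work is on deinterleaving. Batu, Guha and Kannan [2] studied finite Markov chains with disjoint state sets, and overlapping sets under an additional condition. Seroussi, Szpankowski and Weinberger [11] described all representations of an independently switched interleaving of finite-memory processes on disjoint finite alphabets. They left overlapping alphabets aside as a harder problem.

The use of entire functions to decompose probability laws goes back to Cramér and Raikov (see [6]). Qiu [7] used zeros of generating functionals to separate superposed point processes of two different types. The relation between shuffles and products of exponentials is classical (Ree [9]). So are factorization theories for exponential sums (Ritt [10]) and for analytic sets in infinite dimensions (Ramis [8]), and Lemmas 1 and 2 below belong to that tradition. The main new steps are that the factors inherit ergodicity, and that ergodic factors must have a common zero.

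Section 2 gives the axioms and Section 3 the general theorems. Section 4 applies them to Suppes's stimuli and Section 5 to other processes. Section 6 contains the counterexample.

## 2. Axioms.

Fix a standard Borel space of observations. A *source* consists of a weight $\sigma>0$ and the law of a random sequence $W_1,W_2,\dots$ in this space. It is called *noise* if the sequence is i.i.d.

SAMPLING AXIOMS

**S1.** There are finitely or countably many independent sources, with weights $\sigma_s$ and total weight $\sigma<\infty$. On each trial one is sampled. It is source $s$ with probability $\sigma_s/\sigma$, independently of the other trials and of the sources.

**S2.** The sampled source delivers its next unused term. Only this term is observed.

The observed sequence, with weight $\sigma$, is again a source. We call it the *interleaving*. Assumptions about conditioning are not needed until Section 4.

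We now introduce notation. For bounded measurable complex functions $a_i$, the *moments* of a source are
$$m(a_1,\dots,a_n)=\sigma^n\,\mathbf E[a_1(W_1)\cdots a_n(W_n)].$$
Let $H$ be the vector space of finite sequences $\gamma=(a_1,\dots,a_n)$ of such functions, terminal zeros being ignored. Put $|\gamma|=\sum\|a_i\|_\infty$. We write $(\gamma,\delta)$ for concatenation and $\gamma^{-1}$ for $(-a_n,\dots,-a_1)$. A number used as an entry denotes a constant function.

The *functional* of the source is
$$\Phi(\gamma)=\sum_{j_1,\dots,j_n\ge0}\frac{m(a_1^{(j_1)},\dots,a_n^{(j_n)})}{j_1!\cdots j_n!},\tag{1}$$
where $a^{(j)}$ means $a$ repeated $j$ times. It is entire on every finite-dimensional subspace of $H$, and
$$|\Phi(\gamma)-1|\le e^{\sigma|\gamma|}-1.\tag{2}$$
Its mixed derivatives at $0$ are the moments, so it determines the source. We use the same letter for both.

By the binomial theorem,
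$$\Phi(\gamma,ta,ua,\delta)=\Phi(\gamma,(t+u)a,0,\delta).\tag{3}$$
It follows from (3) that zero entries, and blocks of the form $(\kappa,\kappa^{-1})$, may be deleted.

For a finite signed measure $\nu$, put $e_\nu(\gamma)=\exp\nu(\sum a_i)$. The noise sources are exactly the $e_\nu$ with $\nu$ positive and nonzero. If $\omega$ is the first moment measure of $\Phi$, we write $\Phi^\circ=\Phi/e_\omega$.

## 3. General Theorems.

We begin by translating interleaving and ergodicity into properties of functionals.

**Theorem 1.** (Product Theorem)

(a) *The interleaving of sources $\Phi_s$ has functional $\prod_s\Phi_s$.*

(b) *Every source satisfies $\Phi(\gamma,t)=e^{\sigma t}\Phi(\gamma)$. It is stationary if and only if also $\Phi(t,\gamma)=e^{\sigma t}\Phi(\gamma)$.*

(c) *For $T\ge0$, the function $\Phi_T(\gamma,\delta)=e^{-\sigma T}\Phi(\gamma,T,\delta)$ satisfies $|\Phi_T-1|\le e^{\sigma(|\gamma|+|\delta|)}-1$. A stationary source is ergodic if and only if, for all $\gamma$ and $\delta$,*
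$$\Phi_T(\gamma,\delta)\to\Phi(\gamma)\Phi(\delta)\qquad(T\to\infty).\tag{4}$$

**Proof:** Cut the beginning of the sequence into $n$ consecutive blocks whose lengths are independent Poisson variables of mean $\sigma$. Apply $a_i$ to each term of block $i$. By (1), the expected product of all these values is $e^{-n\sigma}\Phi(\gamma)$.

Under S1, the numbers of terms that the sources contribute to the blocks are independent Poisson variables, with means $\sigma_s$. Hence the expectation factors. Dominated convergence covers countably many sources. This proves (a), and (b) follows directly from (1).

In $\Phi_T$ the middle entry skips a Poisson number $N_T$ of terms, of mean $\sigma T$. This gives the bound. Let $U$ be the shift on $L^2$. The operator $\mathbf E\,U^{N_T}$ fixes invariant functions. It tends to zero on functions $Uv-v$, because the laws of $N_T$ and $N_T+1$ approach each other in total variation. It therefore converges strongly to the projection on invariant functions.

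Ergodicity now gives (4) term by term. Conversely, bounded convergence in (4) implies convergence of derivatives. The projection is then the expectation on all cylinder functions, so the source is ergodic. Q.E.D.

Thus $\Phi^\circ=\Psi^\circ$ exactly when the two sources become identical after each is interleaved with suitable noise. We then call them *equal up to noise*. It also follows that an interleaving of stationary ergodic sources is stationary and ergodic. One infinite record therefore determines its law almost surely.

For a complex vector space $V$, let $\mathcal E(V)$ consist of the functions $G$ such that:

* $G$ is entire of order at most one on every finite-dimensional subspace;
* $G(0)=1$, and all first derivatives vanish at $0$.

Write $\mathcal E=\mathcal E(H)$. This set is closed under multiplication and contains every $\Phi^\circ$. A *prime* is an element $P\ne1$ whose only factors in $\mathcal E$ are $1$ and $P$. A source $\Phi$ is called prime if $\Phi^\circ$ is prime.

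A *virtual source* is an element $G\in\mathcal E$ that satisfies (3) and $G(\gamma,t)=G(\gamma)$. It is *stationary* if $G(t,\gamma)=G(\gamma)$. It is *ergodic* if, in addition, $G(\gamma,T,\delta)\to G(\gamma)G(\delta)$.

To interpret this, multiply $G$ by $e_\pi$ for a probability measure $\pi$. By (3), the product has an expansion (1) with multilinear moments. On a finite alphabet these assign to words complex "probabilities" that obey the usual consistency relations. Only positivity is missing.

For a finite-dimensional subspace $E$, let $\operatorname{div}_EG$ be the zero divisor of $G$ on $E$. It is the locally finite sum of the irreducible components of the zero set, with multiplicities. We need one result from several complex variables, due to Stoll [12] and Lelong [5]:

> If $F\not\equiv0$ is entire of order at most one on $\mathbb C^d$, every divisor $D$ with $0\le D\le\operatorname{div}F$ is the divisor of an entire function of order at most one.

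Our divisors never contain the origin, so they can be restricted to any subspace.

**Lemma 1.**

(a) *An element $G\in\mathcal E(V)$ is determined by its divisors. If divisors $0\le D_E\le\operatorname{div}_EG$ are consistent under restriction, they are the divisors of a factor of $G$.*

(b) *If $G\in\mathcal E(\mathbb C^d)$ is invariant under translation along a line, so is each of its factors.*

(c) *Let $F_n$ be entire on $\mathbb C^d$, with $F_n(0)=1$ and $|F_n(x)|\le e^{C|x|}$, and let $F_n\to F$. Suppose $G_n\in\mathcal E(\mathbb C^d)$ and $\operatorname{div}G_n\le\operatorname{div}F_n$. Then the $G_n$ form a normal family. Every limit $G$ lies in $\mathcal E(\mathbb C^d)$ and satisfies $\operatorname{div}G\le\operatorname{div}F$.*

**Proof:** By Hadamard's theorem,
$$G(x)=\prod_\zeta(1-1/\zeta)e^{1/\zeta},\tag{5}$$
where $\zeta$ runs over the zeros of $t\mapsto G(tx)$. This proves the first assertion.

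The quoted result gives a function with divisor $D_E$ on each $E$. Multiplication by the exponential of an affine function puts it in $\mathcal E(E)$, and by (5) these functions agree on common subspaces. The divisors $\operatorname{div}_EG-D_E$ give the cofactor in the same way.

For (b), let $p$ be a linear projection along the line. Each component of the zero set of $G$ is a cylinder in that direction. A factor $Q$ therefore has the same divisor as $Q\circ p$, and the two are equal by (a).

For (c), put $M=eC|x|$. Jensen's formula shows that the $j$th zero of $t\mapsto F_n(tx)$ has modulus at least $j/M$. Since $\log|(1-u)e^u|\le\min(|u|^2,2|u|)$, formula (5) gives
$$\log|G_n(x)|\le\sum_j\min(M^2/j^2,\,2M/j)=O(M\log(2+M)),$$
uniformly in $n$. Hence the family is normal and its limits have order at most one.

Write $F_n=e^{L_n}G_nQ_n$, with $L_n$ linear and $Q_n\in\mathcal E(\mathbb C^d)$. The $L_n$ converge, and the $Q_n$ obey the same bound. Passing to a further subsequence shows that $G$ divides $F$. Q.E.D.

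**Lemma 2.** *A prime that divides a product of two elements of $\mathcal E$ divides one of them. Every zero of an element of $\mathcal E$ is a zero of one of its prime factors.*

**Proof:** We first construct the greatest common factor of any nonempty family in $\mathcal E$. Let $M_E$ be the componentwise minimum of its divisors on $E$. For $E\subset E'$ we have $M_{E'}|_E\le M_E$. Thus $M_{E'}|_E$ decreases as $E'$ increases. On each ball of $E$ it is eventually constant, since only finitely many components meet that ball.

The limits $D_E$ are consistent under restriction, so Lemma 1 makes them the divisors of a common factor. Every other common factor has divisor at most $M_{E'}$ on each $E'$, and hence divides this one. The construction also gives
$$\gcd(PQ,GQ)=Q\gcd(P,G).$$
If a prime $P$ divides $GQ$ but not $G$, it divides the left side, which equals $Q$. This proves the first assertion.

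Now let $G(\delta)=0$. Among the factors of $G$ that vanish at $\delta$, choose $G_0$ so that the order of $t\mapsto G_0(t\delta)$ at $t=1$ is least. Any factor of $G_0$ that vanishes at $\delta$ has a cofactor that does not. In every $E$ containing $\delta$, all these factors therefore have the same components through $\delta$.

Their greatest common factor $P$ consequently vanishes at $\delta$. If $P=P_1P_2$, one of the two, say $P_1$, vanishes there. Then $P$ divides $P_1$, so $P_2=1$. Q.E.D.

For an infinite family, $G=\prod G_i$ will mean that divisors add on every finite-dimensional subspace. By (5), the numerical product then converges to $G$. By (2), the products in Theorem 1 have this property.

**Theorem 2.** (Factorization Theorem) *Let $\Phi$ be any source.*

(a) *There is a unique multiset of primes $P_i$ such that $\Phi^\circ=\prod_iP_i$. It is at most countable, and it is empty exactly when $\Phi$ is noise.*

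(b) *If $\Phi$ is the interleaving of sources $\Phi_s$, its primes are those of the $\Phi_s$ taken together, with multiplicities added.*

(c) *Each $P_i$ is a virtual source. If $\Phi$ is stationary, so is each $P_i$. If $\Phi$ is stationary and ergodic, so is each $P_i$.*

**Proof:** By (5), each prime has a zero. It therefore divides $\Phi^\circ$ to a finite highest power. By Lemma 2, every finite product of these prime powers divides $\Phi^\circ$.

At a given point $\delta$, only finitely many of the primes can vanish. After their full powers are removed, the quotient does not vanish at $\delta$, again by Lemma 2. Hence the divisors of the prime powers add to that of $\Phi^\circ$. This proves existence.

Suppose $\Phi^\circ=\prod G_i$, and let $\delta$ be a zero of a prime $P$. Only finitely many $G_i$ vanish at $\delta$. The product of the others does not vanish there, so $P$ does not divide it. By Lemma 2, the exponent of $P$ in $\Phi^\circ$ is the sum of its exponents in the $G_i$. This proves uniqueness and (b).

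For countability, let $H_0\subset H$ consist of sequences of simple functions over a countable generating algebra. It is a countable union of finite-dimensional subspaces, so only countably many prime factors have a zero in $H_0$. We show that every prime factor $P$ has one.

Given $\gamma$, choose uniformly bounded $\gamma_n\in H_0$ of the same length, whose entries converge to those of $\gamma$ in probability under every marginal of the source. Then
$$\Phi(t\gamma+u(\gamma_n-\gamma))\to\Phi(t\gamma).$$
By Lemma 1(b) and (c), every limit of $P(t\gamma+u(\gamma_n-\gamma))$ is independent of $u$. Thus $P(\gamma_n)\to P(\gamma)$. A prime with no zero in $H_0$ would equal $1$ there, and hence everywhere. This completes (a).

Identity (3) for $\Phi^\circ$ expresses translation invariance along a line within a finite-dimensional subspace. The same is true of $\Phi^\circ(\gamma,t)=\Phi^\circ(\gamma)$ and of stationarity. By Lemma 1(b), these identities pass to every factor.

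Finally, let $\Phi$ be stationary and ergodic, and put
$$G_T(t,u)=P(t\gamma,T,u\delta).$$
The identities just proved give $G_T(t,0)=P(t\gamma)$ and $G_T(0,u)=P(u\delta)$. Thus $G_T\in\mathcal E(\mathbb C^2)$. Its divisor is at most that of $\Phi_T(t\gamma,u\delta)$.

By Theorem 1(c) and Lemma 1(c), the family is normal, and each limit as $T\to\infty$ has divisor at most that of $\Phi(t\gamma)\Phi(u\delta)$. This divisor consists of horizontal and vertical lines, whose multiplicities can be read on the two axes. Lemma 1(a) now identifies the limit:
$$P(t\gamma,T,u\delta)\to P(t\gamma)P(u\delta)\tag{6}$$
locally uniformly. Q.E.D.

**Corollary.** *An interleaving of prime sources and noise determines the prime sources up to order and noise. In any other decomposition, each component equals, up to noise, the interleaving of a subfamily. In particular, the number of prime sources is the largest number of non-noise sources into which the process can be resolved.*

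To use this we must be able to recognize primes. Call a zero $\delta$ of $\Phi$ *simple* if, for some $\kappa\in H$ and some function $a$,
$$\frac{d}{dt}\Phi(\delta,\kappa,ta,\kappa^{-1})\Big|_{t=0}\ne0.\tag{7}$$
Taking $\kappa$ empty gives the derivative of $\Phi(\delta,ta)$. Taking $\kappa=\delta^{-1}$ gives that of $\Phi(ta,\delta)$.

**Theorem 3.** (Common Zero Theorem) *Any two prime factors of a stationary ergodic source have a common zero. Consequently, a stationary ergodic source whose zeros are all simple is prime or noise.*

**Proof:** Let $P(\gamma)=0$ and $Q(\delta)=0$. We may assume that $Q(\gamma)$ and $P(\delta)$ are nonzero. By (6), the maps
$$(t,u)\mapsto\big(P(t\gamma,T,u\delta),\ Q(t\gamma,T,u\delta)\big)$$
converge locally uniformly to $\big(P(t\gamma)P(u\delta),\,Q(t\gamma)Q(u\delta)\big)$. The limit has an isolated zero at $(1,1)$. By Rouché's theorem for holomorphic maps of $\mathbb C^2$, the maps have a zero when $T$ is large.

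Suppose $PQ$ divides $\Phi^\circ$, where $P=Q$ is allowed, and let $\delta$ be a common zero. By (3), both factors vanish at $t=0$ along every curve in (7). The zero is therefore not simple. Q.E.D.

## 4. Contingent and Noncontingent Reinforcement.

We now add the conditioning and response assumptions of [13], allowing all parameters to vary with the stimulus.

A stimulus has a state $z$ in the response continuum. When it is sampled, the response $X$ has the smearing distribution $K(z,\cdot)$, an arbitrary probability kernel. The reinforcement $Y$ is then drawn from a distribution that depends only on $X$. With probability $\theta\in(0,1]$ the state becomes $Y$; otherwise it is unchanged.

We assume that the schedule has the form
$$f(y\mid x)\,\lambda(dy),\qquad f\ge c>0,\tag{8}$$
where $\lambda$ is a probability measure. Every noncontingent schedule is included, with $f=1$.

The transition kernel of the state dominates $\theta c\lambda$, so the state is uniformly ergodic. Its stationary law $g$ equals the stationary law of $Y$, and hence $g\ll\lambda$. At asymptote each stimulus is a stationary ergodic source of pairs $(X,Y)$, and the subject's record is their interleaving.

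Call a stimulus *inert* if $K(z,\cdot)$ is the same for $\lambda$-almost all $z$, and *active* otherwise. An inert stimulus is noise. If $z$ is the unique mode of $K(z,\cdot)$ and $\lambda$ is not a point mass, every stimulus is active.

For any source driven by a hidden Markov state with initial law $g$, define
$$(A_hv)(z)=\sigma\,\mathbf E[h(W)v(Z')\mid Z=z],$$
where $W$ is the output and $Z'$ the next state. Then
$$\Phi(\gamma)=g(\rho(\gamma)1),\qquad \rho(h_1,\dots,h_n)=e^{A_{h_1}}\cdots e^{A_{h_n}}.\tag{9}$$
Each $\rho(\gamma)$ is invertible. Replacing $A_h$ by $A_h+\nu(h)I$ multiplies $\Phi$ by $e_\nu$.

**Theorem 4.** (Identification Theorem) *Let there be finitely or countably many stimuli, with a given schedule of the form (8). The asymptotic law of responses and reinforcements determines the number of active stimuli. It determines their triples $(\sigma_s,\theta_s,K_s)$ up to order, with $K_s(z,\cdot)$ determined for $\lambda$-almost all $z$. For the inert stimuli it determines $\sum\sigma_sK_s$.*

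**Proof:** Consider one stimulus, and put $\alpha=\sigma\theta$ and $\beta=\sigma(1-\theta)$. Let $[a,b]$ denote the bounded function $a(x)b(y)/f(y\mid x)$. Then
$$A_{[a,b]}v=Ka\cdot\big(\beta\lambda(b)\,v+\alpha\lambda(bv)\big).\tag{10}$$
Call $b$ *centered* if $\lambda(b)=0$.

We first show that an active stimulus is prime. Choose $a$ with $Ka$ not almost everywhere constant, and a centered $b$ with $\lambda(bKa)\ne0$. Then $m([1,b])=0$, whereas
$$m([1,b],[a,1])=\alpha\sigma\lambda(bKa)\ne0.$$
So the source is not noise.

Suppose $\delta$ is a zero that is not simple, and put $v=\rho(\delta)1$. Differentiating $\Phi(t[1,b],\delta)$ gives $\lambda(bv)=0$ for every centered $b$. Thus $v$ is almost everywhere constant, and the constant is $g(v)=0$. All the operators $A_h$ preserve $\lambda$-null functions, so this contradicts $\rho(\delta)^{-1}v=1$. By Theorem 3, the stimulus is prime.

By the Corollary, two systems with the same law have their active stimuli matched in pairs $\Phi'=e_\nu\Phi$. It remains to show that matched stimuli have the same parameters.

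The measure $\nu$ is the difference of the first moments. By (10), $\nu([a,b])=n(a)\lambda(b)$ for a linear functional $n$ with $n(1)=\sigma'-\sigma$. Put $\tilde A_h=A_h+\nu(h)I$. Write $v\equiv v'$ if $v-v'$ is almost everywhere constant. Comparing moments whose first entry is $[1,b]$, with $b$ centered, gives
$$\alpha\,\tilde A_{h_1}\cdots\tilde A_{h_k}1\equiv\alpha'A'_{h_1}\cdots A'_{h_k}1\tag{11}$$
for every string $h_1,\dots,h_k$. We apply this to five strings.

The string $[a,1]$ gives
$$\alpha\sigma Ka\equiv\alpha'\sigma'K'a.\tag{12}$$
Fix any $a$ for which $v=Ka$ is nonconstant, and put $v'=K'a$. Choose a centered $b$ such that $q=\alpha\sigma\lambda(bv)\ne0$. By (12), also $q=\alpha'\sigma'\lambda(bv')$.

For the string $[a,b],[a,1]$, the two operator products give $qv$ and $qv'$. Hence $\alpha v\equiv\alpha'v'$. Together with (12), this gives $\sigma=\sigma'$, so $n(1)=0$.

The string $[1,1],[a,1]$ multiplies the two sides of (12) by $\beta$ and $\beta'$. Hence $\beta=\beta'$, and so $\alpha=\alpha'$ and $\theta=\theta'$. It follows that $v'=v+d$ for a constant $d$.

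Let $B=\tilde A_{[a,1]}$ and $B'=A'_{[a,1]}$. The strings $[a,1],[a,b],[a,1]$ and $[a,1],[a,1]$ give
$$Bv\equiv B'v',\qquad B(\sigma v+n(a))\equiv B'(\sigma v').$$
Therefore $n(a)B1\equiv0$. Since $B1=\sigma v+n(a)$ is nonconstant, $n(a)=0$. The first relation now reads
$$\beta v^2+\alpha\lambda(v)v\equiv\beta(v+d)^2+\alpha(\lambda(v)+d)(v+d).$$
Thus $(2\beta+\alpha)d=0$, and $K'a=Ka$ almost everywhere.

The functions $a$ for which $Ka$ is nonconstant span all bounded functions, so $K'=K$ almost everywhere. Subtracting the active stimuli from the marginal response distribution gives the inert sum. Q.E.D.

In [13] the continuum is also cut into two intervals, and only the interval containing each response is recorded. Under noncontingent reinforcement, stimuli can still be counted from such a record.

**Theorem 5.** *Let reinforcement be noncontingent, and record any fixed measurable function of $(X,Y)$. At asymptote each stimulus is prime or noise. The law of the record therefore determines the number of stimuli that are not noise.*

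**Proof:** Here $g=\lambda$ and $A_1v=\beta v+\alpha\lambda(v)$, whatever is recorded. At a zero $\delta$, the derivative (7) with $a=1$ equals
$$\alpha\,\Phi(\delta,\kappa)\,\Phi(\kappa^{-1}).$$
Take $\kappa=u\delta^{-1}$. The last two factors are entire in $u$, and equal $1$ at $u=1$ and $u=0$ respectively. Their product is therefore nonzero for some $u$, and Theorem 3 applies. Q.E.D.

For the record of whether $X$ lies in an interval $I$, successive outputs of one stimulus have covariance $(1-\theta)\operatorname{Var}_\lambda K(\cdot,I)$. The stimuli counted are exactly those for which this is positive.

## 5. Other Kinds of Stimuli.

Theorem 3 does not depend on the particular conditioning axiom. For a hidden Markov source, let $K(z,\cdot)$ be the law of the next output in state $z$. Call $K$ *injective* if $\mu K=0$ implies $\mu=0$ for finite complex measures $\mu$. With finitely many states, this is the linear independence condition used to identify a single hidden Markov model [1, 4].

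**Theorem 6.**

(a) *A stationary ergodic hidden Markov source with injective $K$, on any state space, is prime or noise.*

(b) *Interleave finitely or countably many stationary ergodic Markov chains on a common standard Borel space, with total weight one. The resulting law determines the weights and laws of the non-i.i.d. chains, up to order. It also determines the weighted sum of the marginals of the others.*

**Proof:** By (9), $\mu=g\circ\rho(\delta)$ is a nonzero finite complex measure. The derivative of $\Phi(\delta,ta)$ at $0$ is $\sigma(\mu K)(a)$, which is nonzero for some $a$. This proves (a).

A Markov chain is the special case in which the hidden state is the next output. For (b), it therefore suffices to show that two non-i.i.d. chains with $\Phi^\circ=\Phi'^\circ$ have the same first moment measure.

Let $\tau=\omega+\omega'$, and let $p,p'$ be the densities of $\omega,\omega'$ with respect to $\tau$. The mixed derivatives of $\log\Phi$ and $\log\Phi'$ at $0$ agree in orders two and three. In order two we obtain the common nonzero form
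$$c(a,b)=m(a,b)-\omega(a)\omega(b).$$
Let $L_a$ and $R_b$ be the $\tau$-densities of $c(a,\cdot)$ and $c(\cdot,b)$. They vanish where $pp'=0$. Conditioning on the middle observation gives, for the third derivative in the directions $a,h,b$,
$$\int h\,\big(L_aR_b/p-p\,c(a,b)\big)\,d\tau,$$
where $0/0=0$. The same formula holds with $p'$.

Since $c\ne0$, equality of the integrands forces $pp'>0$ almost everywhere. On the set where $p\ne p'$, it gives
$$L_aR_b=-pp'c(a,b).\tag{13}$$
Suppose this set has positive measure. Exchanging the chains if necessary, assume that $\{p<p'\}$ does. Fix real $a_0,b_0$ with $c_0=c(a_0,b_0)\ne0$, and put $L=L_{a_0}$ and $R=R_{b_0}$. By (13),
$$c(a,b)\,c_0=c(a,b_0)\,c(a_0,b).$$
Hence, for every measurable $D$,
$$0\le m(1_D,1_D)=\Big(\int_Dp\,d\tau\Big)^2+\frac1{c_0}\int_DR\,d\tau\int_DL\,d\tau.$$

On $\{p<p'\}$, choose a value of $(p,p',L,R)$ that lies in the essential range and satisfies (13) and $0<p<p'$. Take sets $D$ of positive measure on which the four functions approach this value. Dividing by $\tau(D)^2$ and passing to the limit gives $0\le p^2-pp'$, a contradiction. Q.E.D.

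The next class is defined without any Markov structure. A process is *finitely dependent* if its past and future are independent whenever they are separated by a fixed number of terms.

**Theorem 7.** *A stationary finitely dependent source is prime or noise.*

**Proof:** Such a source is ergodic. By (1),
$$\Phi(\gamma,t,\delta)=\Phi(\gamma)\Phi(\delta)e^{\sigma t}+p(t),\tag{14}$$
where $p$ is a polynomial depending on $\gamma$ and $\delta$.

Suppose there are distinct prime factors $P$ and $Q$. Take $\gamma$ with $P(\gamma)=0\ne Q(\gamma)$, and $\delta$ with $\Phi(\gamma,\delta)Q(\delta)\ne0$. By (14), $Q(\gamma,t,\delta)$ has finitely many zeros in $t$, so it is a polynomial times an exponential. By (6) it has a nonzero limit as $t\to+\infty$. It is therefore constant, and
$$Q(\gamma,\delta)=Q(\gamma)Q(\delta).\tag{15}$$
In any finite-dimensional subspace containing $\gamma^{-1}$, the excluded $\delta$ form a proper analytic subset. So (15) holds for all $\delta$.

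Let $\gamma_0$ be a common zero of $P$ and $Q$. Since $\gcd(P,Q)=1$, the construction in Lemma 2 gives a subspace containing $\gamma_0$ in which their divisors have no common component through $\gamma_0$. Thus $\gamma_0$ is a limit of points $\gamma$ as above. Taking $\delta=\gamma_0^{-1}$ in (15) and passing to the limit gives $1=0$.

It remains to exclude $\Phi^\circ=P^k$ with $k\ge2$. Suppose $\Phi(\gamma)\Phi(\delta)\ne0$ and $p\not\equiv0$. Then (14) has infinitely many zeros. All of them are multiple, so all are zeros of the nonzero polynomial $\sigma p-dp/dt$. This is impossible.

Hence $\Phi(\gamma,\delta)=\Phi(\gamma)\Phi(\delta)$ whenever the right side is nonzero, and by continuity always. Taking $\delta=\gamma^{-1}$ shows that $\Phi$ has no zeros, contrary to $\Phi^\circ=P^k$. Q.E.D.

## 6. Decompositions without a Common Refinement.

One might hope that every real virtual factor becomes an actual source when enough noise is added. We now show that this is false, and that uniqueness among actual sources fails with it. The example uses exact repetitions of points of a continuum, which noise cannot imitate.

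**Theorem 8.** *On a continuous observation space there are stationary ergodic sources $U_1,U_2$ and stationary ergodic Markov chains $J_1,J_2$ such that*
$$U_1J_2=U_2J_1,$$
*and these two decompositions have no common refinement into sources, even up to noise.*

**Proof:** A symbol consists of a type ($1$ or $2$), a mark (open or close), and a label in $[0,1]$. A *rod* is an opening symbol together with a later closing symbol of the same type and label. We regard it as an interval. A *pattern* is a division of the positions $1,\dots,2n$ into rods of specified types. Giving the rods independent uniform labels turns a pattern into a measure on words.

Any weighting of patterns thus defines moments and, for the weightings used here, a functional by (1). By Leibniz's rule, the weight of a pattern in a product of two functionals is the sum, over all divisions of its rods into two classes, of the product of the two weights.

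Let $Z_i$ give weight $1$ to patterns of disjoint rods of type $i$, and weight $0$ to all others. Call a rod *lone* if it overlaps no other rod of its type. Let $Z$ give weight $0$ if three rods of one type have a common point. Otherwise let it give weight $(-\varepsilon)^k$, where $k$ counts the lone rods of type $2$ that close inside a lone rod of type $1$. Here $0<\varepsilon\le1/10$.

The moments of $ZZ_1$ and $ZZ_2$ are nonnegative. Indeed, in $ZZ_i$ all rods of the other type must belong to $Z$. Once these are fixed, each rod of type $i$ that is lone in the class of $Z$ contributes a fixed factor in $[-\varepsilon,1]$. Lemma 3 of the Appendix then applies.

We next make these functionals stationary. Give each type a register that stores the labels of its open rods and has five conditions:

* empty;
* one rod, declared lone;
* one rod, awaiting a companion;
* two rods;
* one rod, which has had a companion.

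An opening takes the first condition to the second or third, and takes the third or fifth to the fourth. A closing takes the fourth to the fifth, and takes the second or fifth to the first. Every move has weight $1$, with one exception: closing a lone rod of type $2$ while register $1$ holds a lone rod has weight $-\varepsilon$.

Each permitted pattern has exactly one run that begins and ends in the state $\varnothing$ where both registers are empty. Thus
$$Z(\gamma)=(\rho(\gamma)1_\varnothing)(\varnothing),$$
with bounded operators $A_h$ as in (9).

When $\varepsilon=0$, the operator $A_1$ is nonnegative. On functions that ignore labels it is an irreducible finite matrix, with Perron root $\sigma$ and positive eigenvector $r$. The operator $r^{-1}(A_1-\sigma)r$ generates a Markov process. From every state, its probability of being at $\varnothing$ at time $1$ is bounded below. By Doeblin's theorem,
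$$e^{T(A_1-\sigma)}v\to\ell(v)\,r,\tag{16}$$
exponentially in operator norm, where $\ell(r)=1$ and $r(\varnothing)\ell(1_\varnothing)>0$.

A simple isolated eigenvalue and its spectral gap persist under small perturbations. We may therefore fix $\varepsilon>0$ so that (16) and these two relations still hold, with $\sigma>0$, a real function $r$ and a finite signed measure $\ell$. Put
$$G(\gamma)=\lim_{T\to\infty}\frac{Z(T,\gamma,T)}{Z(2T)}=\ell(\rho(\gamma)r).$$
The same limit applied to $Z_i$ gives $J_i$, the stationary ergodic Markov chain that alternately opens and closes rods of type $i$.

Set $U_i=GJ_i$. Its moment measures are limits of nonnegative ones. It satisfies the identities of Theorem 1(b) with weight $\sigma+1$, so Kolmogorov's theorem makes it a stationary source. By (16) it satisfies (4), and so it is ergodic. Clearly $U_1J_2=U_2J_1$.

We claim that $Ge_\nu$ is never a source. Consider the pattern consisting of two crossing rods of type $1$, then two crossing rods of type $2$, and then a rod of type $1$ enclosing one of type $2$. Let $S$ be the set of words of this pattern whose labels are distinct and whose symbols are not atoms of $\nu$.

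Such a word forces both registers to start empty, and it has exactly one run. The twelfth moment of $G$ therefore gives $S$ the mass
$$-\varepsilon\,\ell(1_\varnothing)\,r(\varnothing)<0.$$
Every additional term in the moment of $Ge_\nu$ draws some position from $\nu$. That symbol must match the label of its partner and is not an atom, so the term gives $S$ mass zero. This proves the claim.

A common refinement could be grouped into four sources $X_{ij}$, with noise allowed, such that
$$U_1^\circ=X_{11}^\circ X_{12}^\circ,\quad J_2^\circ=X_{21}^\circ X_{22}^\circ,\quad U_2^\circ=X_{11}^\circ X_{21}^\circ,\quad J_1^\circ=X_{12}^\circ X_{22}^\circ.$$
By Theorem 6, $J_1$ and $J_2$ are prime. Their primes are distinct, since $J_1$ has a zero supported on symbols of type $1$, where $J_2=1$. Thus $X_{22}^\circ=1$ and $X_{12}^\circ=J_1^\circ$. It follows that $X_{11}=Ge_\nu$ for some finite signed measure $\nu$, contrary to the claim. Q.E.D.

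Behavior thus always determines its virtual primes, but it need not determine a finest set of actual independent stimuli. Theorem 4 shows that, for active stimuli under the schedules (8), the conditioning axioms of [13] are strong enough to remove this ambiguity.

## APPENDIX

We prove the positivity statement used in Section 6.

**Lemma 3.** *Let finitely many intervals with distinct endpoints be given, and attach a number $t_x\in[-1/10,1]$ to each interval $x$. Call a division into classes $\mathcal G$ and $\mathcal J$ admissible if no point lies in three intervals of $\mathcal G$ or in two of $\mathcal J$. Give it the weight $\prod t_x$, taken over those $x\in\mathcal G$ that overlap no other interval of $\mathcal G$. Then the sum of the weights of the admissible divisions is nonnegative.*

**Proof:** The sum is multiplicative over connected components of the union, so assume the union is connected. If four intervals have a common point, the sum is zero. If there is only one interval, it is $1+t_x$. Exclude these cases.

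Scan from left to right, entering the factor $t_x$ when $x$ closes. At a time when exactly one interval is open, define three sums of weights of partial divisions:

* $j$, for those in which it belongs to $\mathcal J$;
* $l$, for those in which it belongs to $\mathcal G$ and has so far overlapped no other member;
* $o$, for those in which it belongs to $\mathcal G$ and has overlapped another member.

Put $g=l+o$. Initially $(j,l,o)=(1,1,0)$.

Consider an excursion during which at least two intervals are open. Put the old interval in slot 1 and the new one in slot 2. Each later interval of the excursion takes the only vacant slot out of three. An admissible division then amounts to choosing one slot for $\mathcal J$ throughout the excursion.

Some member of $\mathcal G$ is open at every time of the excursion. Hence, if a third interval ever opens, every member of $\mathcal G$ in the excursion overlaps another. With $t$ denoting the number attached to the closing interval, the possible changes are as follows.

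| Excursion | New value of $(j,l,o)$ |
|---|---|
| No third interval; the new one closes | $(tj,\ l,\ o+g)$ |
| No third interval; the old one closes | $(o+tl,\ j,\ g)$ |
| A third opens; the survivor is in slot 1 | $(j,\ 0,\ 2g)$ |
| A third opens; the survivor is in slot 2 or 3 | $(g,\ 0,\ j+g)$ |

These changes preserve the conditions
$$g>0,\qquad -g/5\le j\le2g,\qquad -g/4\le l\le g.$$
In the first and third cases $g'=2g$, and the check is immediate. In the other two, $g'=g+j\ge4g/5$. In the second case,
$$\frac{l'}{g'}=\frac{j}{g+j}\in\Big[-\frac14,\frac23\Big],\qquad j'=g-(1-t)l\in\Big[-\frac g{10},\frac{51g}{40}\Big].$$
In the fourth, $l'=0$ and $0<j'=g\le5g'/4$.

In all four cases we also have $l'\le2g'/3$. When the last interval closes, the total weight is therefore
$$j+o+tl=j+g-(1-t)l\ge\Big(\frac45-\frac{11}{15}\Big)g>0.$$
Q.E.D.
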